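# How Fast Can the Perturbation Decay? A Logarithmic Lower Bound on Global Aggregations in Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan *et al.* perturb the local models of federated learning with noise whose variance is a geometric series, and choose the number of global aggregations by minimizing an upper bound. This paper asks whether another private mechanism could shrink the perturbation much faster. We measure utility by the gradient norm of a strongly convex loss with condition number $\kappa$. With sufficiently many users and parameters, coming within a factor $K$ of the privacy noise floor takes between roughly $\ln\kappa/(2\ln K)$ and $\ln\kappa/\ln K$ aggregations. Geometric amplitudes combined with proximal local training attain the upper bound. The lower bound holds for every $(\epsilon,\delta)$-differentially private protocol, with arbitrary messages and unlimited computation. It holds even when all users sample one distribution and each could solve the problem alone, so the interaction is caused by privacy.

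## I. Introduction

Federated learning (FL) keeps training records on the users' devices, but the uploaded models can still reveal them. Differential privacy (DP) limits this leakage by randomizing the uploads. The designer must then decide how many global aggregations to run and how strongly to perturb each one.

In [2], the noise amplitude was constant. Yuan *et al.* [1] replaced it by a geometric series and optimized the number of aggregations. In [3], a geometric schedule was shown to minimize an upper bound for private gradient descent. Geometric scales also underlie private localization [4] and recursive regularization [5], [6], which was used in [7] to find stationary points under central DP. These works do not exclude a different protocol with far fewer aggregations.

With an untrusted server, the optimal excess loss was determined in [8] and attained with fewer aggregations in [9]. The round lower bound discussed in [9] concerns zero-respecting algorithms, which do not include the private ones. In [10], two aggregations were shown to be nearly optimal for well-conditioned estimation when the users are not too numerous. Interaction under local DP was studied in [11]–[13]. In particular, Dagan and Feldman [12] proved that one round does not suffice for convex learning. In those lower bounds each user holds a single record, so no user knows the solution.

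This paper considers users who each hold enough data to solve the problem alone. Its contributions are as follows.

- We prove that every private protocol needs a number of aggregations that is nearly logarithmic in the condition number (Theorem 2). We know of no earlier lower bound of this kind for the gradient norm of a convex loss.
- We show that geometric amplitudes match this bound within a factor of about two, provided that the local training is tightened at the same rate (Theorem 1). With a fixed number of local steps, exponentially more aggregations are needed (Proposition 1).
- We deduce that the perturbation left in the global model cannot decay substantially faster than a geometric series (Corollary 2).

The lower bound is the main result, and the algorithm is an adaptation of [4]–[7]. The proof borrows the chain structure of pointer chasing [14], random Fourier features [15], score bounds for private estimation [16], [17], and paired samples with selector bits [18].

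Section II gives the system model, and Section III the geometric mechanism. Section IV presents the lower bound, and Section V the optimal number of aggregations. Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm of a linear or multilinear map. The letter $C$ denotes absolute constants that may change from line to line.

## II. System Model

### A. Federated Learning

There are $U$ users. User $k$ holds a dataset $\mathcal D_k$ of $n$ records, and all records are drawn independently from one unknown distribution $P$. We identify a record with its loss $\ell:\mathbb R^d\to\mathbb R$, which is convex, differentiable and 1-Lipschitz. The global loss is

$$F(\omega)=\mathbb E_{\ell\sim P}\,\ell(\omega)+\tfrac\mu2\|\omega\|^2 .$$

Let $\mathcal P_\kappa$ be the set of distributions for which $F$ is $L$-smooth, where $L=\kappa\mu$. Such an $F$ satisfies the Polyak–Łojasiewicz inequality and is Lipschitz on bounded sets, as assumed in [1].

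Utility is measured by $\|\nabla F(\hat\omega)\|$ at the output $\hat\omega$. The convergence proof in [1] also passes through this quantity. The substitution $\ell(\omega)\mapsto\ell(c\omega)/c$ shows that the problem depends on $\mu$ and $L$ only through $\kappa$.

### B. Threat Model

The server is honest but curious and has no data of its own. A protocol with $M\ge1$ aggregations starts from public randomness $Y_0$. In round $m$, each user $k$ uploads a message $y_{m,k}$ computed from $\mathcal D_k$, private randomness, and the earlier transcript $Y_{<m}$. The output is a function of the full transcript $Y$.

The protocol is $(\epsilon,\delta)$-DP if replacing one record changes $Y$ into a transcript $Y'$ with

$$\Pr[Y\in\mathcal S]\le e^\epsilon\Pr[Y'\in\mathcal S]+\delta\quad\text{for all measurable }\mathcal S .$$

We take $0<\epsilon<1$ and $0<\delta\le0.4$. Uploads are assumed to have densities with respect to fixed $\sigma$-finite measures, as bit strings and Gaussian-perturbed vectors do. The model allows any local solver, user sampling by the server, and online adjustment based on the transcript.

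The natural noise floor is

$$\alpha=\frac{\sqrt d}{\epsilon n\sqrt U}.$$

Up to a factor of order $\sqrt{\ln(1/\delta)}$, this is the noise in one averaged gradient on which every user spends the whole privacy budget. A protocol *attains level $K$* if $\mathbb E\|\nabla F(\hat\omega)\|\le K\alpha$ for all $P\in\mathcal P_\kappa$.

## III. Perturbation with Geometric Amplitudes

### A. A Fixed Number of Local Steps

Varying the amplitude alone does not lead to few aggregations.

**Proposition 1.** Start from $\omega(0)=0$. In each round, let every user take $\tau$ gradient steps of size $\eta\le1/L$ on its regularized empirical loss, without clipping. Let it add Gaussian noise of any standard deviation at least $\Delta s/(2\epsilon)$, where $\Delta s$ is the sensitivity of the local model, and let the server average. If this protocol attains level $K$ with $K\alpha<1/2$, then $M\ge\kappa/(8K)$.

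*Proof:* See Appendix A.

### B. Proximal Local Training

The remedy is to reduce the sensitivity together with the amplitude.

**Algorithm 1.** Each user forms $M$ disjoint batches of size $n'=\lfloor n/M\rfloor$. Let $f_{k,m}$ be the average loss of user $k$ on batch $m$, plus $\frac\mu2\|\omega\|^2$. Set $\omega(0)=0$ and

$$\mu_m=\mu\kappa^{(m-1)/M},\qquad \vartheta=\kappa^{-2/M},\qquad \sigma^2=\frac{8\ln(1.25/\delta)}{(\epsilon\mu n')^2}.$$

For $m=1,\dots,M$:

1. User $k$ computes the minimizer $\omega_k(m)$ of $f_{k,m}(\omega)+\frac{\mu_m-\mu}{2}\|\omega-\omega(m-1)\|^2$.
2. It uploads $\omega_k(m)+\mathcal N(0,\vartheta^{m-1}\sigma^2I)$.
3. The server sets $\omega(m)$ to the average of the uploads.

Steps 2 and 3 have the same form as in [1].

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-DP. If $n\ge\max\{M,\alpha^{-2}\}$, then for every $P\in\mathcal P_\kappa$,

$$\mathbb E\|\nabla F(\omega(M))\|\le 9M^{3/2}\sqrt{\ln(1.25/\delta)}\;\kappa^{1/M}\alpha .$$

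*Proof:* See Appendix A.

**Remark 1.** Without privacy, one user can run the noiseless algorithm locally with $\lceil\ln\kappa\rceil\le n$ stages. The same proof gives error $O(\ln\kappa/\sqrt n)$. When $n\ge\alpha^{-2}$, a single non-private upload therefore attains level $O(\ln\kappa)$.

## IV. Lower Bound for Arbitrary Private Protocols

### A. Main Result

**Theorem 2.** There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $K\ge1$ and $\beta=K(\ln\kappa)^{10}$. Assume that

$$\alpha\le\beta^{-1},\qquad \epsilon^2\min\{U,\ d/U\}\ge\beta^{12},\qquad \delta\le d^{-33}. \tag{1}$$

If $2\beta^{2M}\le\kappa$, then for every $(\epsilon,\delta)$-DP protocol with $M$ aggregations there is $P\in\mathcal P_\kappa$ such that

$$\Pr\big[\|\nabla F(\hat\omega)\|>2K\alpha\big]>\tfrac12 .$$

In particular, the protocol does not attain level $K$.

*Proof:* See Appendices B–D.

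**Remark 2.** Condition (1) places no upper limit on $n$. It asks $U$ and $d$ to be polynomial in $K$ and $\ln\kappa$, rather than in $\kappa$. Some condition on $U$ is needed, since one user can run Algorithm 1 privately on its own at the price of a factor $\sqrt U$. The exponents in (1) are not optimized.

### B. Idea of the Proof

The model is divided into blocks $z_0,\dots,z_M$, each $\beta^2$ times stiffer than the one before. A small gradient forces $z_i$ to be close to a random function of the earlier blocks. This function changes completely when its argument moves by about $1/\beta$. The separation of scales allows such dependence while keeping every record convex.

Each user can solve this chain. The server, however, learns $z_0$ only with noise larger than $1/\beta$. It then needs the value of $z_1$ that belongs to its own noisy $z_0$, which no user knows before the first aggregation. The same obstacle recurs at every block.

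To cover arbitrary encodings, we fork the protocol at each round and compare the outputs of the copies. There is always a block whose argument differs across the copies forked at one round, but whose value is reproduced by a copy forked at the next. The earlier uploads say too little about the function at that argument, and the later uploads have too little influence on the output. Integration by parts then shows that this block is wrong.

## V. Optimal Number of Global Aggregations

Let $M^*(K)$ be the least number of aggregations with which a private protocol attains level $K$. Put $\Gamma=9(\ln\kappa)^{3/2}\sqrt{\ln(1.25/\delta)}$.

**Corollary 1.** If $\kappa\ge\kappa_0$, (1) holds, $n\ge\alpha^{-2}$ and $K\ge e^2\Gamma$, then

$$\frac{\ln(\kappa/2)}{2\ln\big(K(\ln\kappa)^{10}\big)}\;<\;M^*(K)\;\le\;\left\lceil\frac{\ln\kappa}{\ln(K/\Gamma)}\right\rceil .$$

*Proof:* The left inequality is Theorem 2. The integer on the right is at most $\ln\kappa\le n$. With this choice of $M$, Theorem 1 gives error at most $\Gamma\kappa^{1/M}\alpha\le K\alpha$. ∎

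When $\ln K$ is much larger than $\ln\Gamma$, the two sides differ by a factor $2+o(1)$, apart from rounding. For fixed $M$, subject to (1), the best level lies between $\kappa^{1/(2M)}$ and $\kappa^{1/M}$, up to logarithms.

For example, take $\epsilon=1/2$, $K=(\ln\kappa)^2$, $U=n=\lceil4(\ln\kappa)^{144}\rceil$, $d=Un$ and $\delta=d^{-33}$. All the conditions hold for large $\kappa$, and

$$M^*(K)=\Theta\!\left(\frac{\ln\kappa}{\ln\ln\kappa}\right).$$

By Remark 1, one aggregation would suffice here without privacy.

The lower bound can also be read as a statement about amplitudes.

**Corollary 2.** Under the assumptions of Theorem 2, let $\kappa=2\beta^{2M}$. Suppose that, for every $P\in\mathcal P_\kappa$, the output has the form $\bar\omega+\xi$ with $\mathbb E\|\nabla F(\bar\omega)\|\le K\alpha/2$. Then, for some $P\in\mathcal P_\kappa$,

$$\mathbb E\|\xi\|>\frac{K\alpha}{4\mu}\,\beta^{-2M}.$$

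*Proof:* Combine Theorem 2 with $\|\nabla F(\bar\omega+\xi)\|\le\|\nabla F(\bar\omega)\|+\kappa\mu\|\xi\|$. ∎

Here $\ln\kappa=O(M\ln(2KM))$. On average, one aggregation can thus reduce the perturbation by at most $K^2$ times a polynomial in $M$ and $\ln K$.

## VI. Conclusion

Geometric amplitudes, combined with proximal local training, reduce the number of aggregations needed for a small gradient from at least order $\kappa/K$ to about $\ln\kappa/\ln K$. In the regime (1), no private protocol improves on this by more than a factor of about two. We have not closed that factor. The lower bound concerns the gradient norm and makes no claim about the excess loss.

## Appendix A: Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $t=(1-(1-\eta\mu)^\tau)/\mu$. On linear records with mean gradient $g$, local training maps $\omega$ to $(1-\mu t)\omega-tg$. Hence $\Delta s\ge2t/n$. If all records equal one linear loss with $\|g\|=1$, then $\mathbb E\nabla F(\omega(M))=(1-\mu t)^Mg$. Since $K\alpha<1/2$, this forces $M\mu t>1/2$.

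Now let all records have gradient $\omega\min\{L-\mu,1/\|\omega\|\}$. Then $\|\nabla F(\omega)\|\ge\min\{1,L\|\omega\|\}$. The last averaged noise has norm at least $t\alpha/2$ with probability at least $1/2$. The same holds for $\omega(M)$, since shifting a centered Gaussian cannot increase the mass of a centered ball. Therefore $K\alpha\ge\frac12\min\{1,Lt\alpha/2\}$, so $Lt\le4K$ and $M>\kappa/(8K)$. ∎

*Proof of Theorem 1.* The local objective in round $m$ is $\mu_m$-strongly convex. Replacing a record changes its gradient by at most $2/n'$, and hence its minimizer by at most $2/(\mu_mn')$. For $\epsilon<1$, Gaussian noise of standard deviation $\sqrt{2\ln(1.25/\delta)}/\epsilon$ times the sensitivity gives $(\epsilon,\delta)$-DP [19, Thm. A.1]. Each record is used in only one upload, which proves privacy.

Let $\lambda_m=\mu_m-\mu$, and let $\bar\omega_m$ minimize $F(\omega)+\frac{\lambda_m}2\|\omega-\omega(m-1)\|^2$. Put $\xi_m=\omega(m)-\bar\omega_m$ and $g_m=\nabla F(\bar\omega_m)$. Given the past, the gradient of the local objective at $\bar\omega_m$ is an average of $n'$ independent centered vectors of second moment at most one. Strong convexity gives $\mathbb E\|\omega_k(m)-\bar\omega_m\|^2\le1/(\mu_m^2n')$. Averaging, adding the noise, and using $n'\ge n/(2M)$, we obtain

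$$\mathbb E\|\xi_m\|^2\le \frac{b^2}{\mu_m^2},\qquad b^2=\frac{2M}n+32M^2\alpha^2\ln\frac{1.25}\delta .$$

We have $g_1=0$. For $m\ge2$, optimality gives $\bar\omega_m-\bar\omega_{m-1}=\xi_{m-1}-g_m/\lambda_m$. Monotonicity of $\nabla F$ then gives $\langle g_m-g_{m-1},\lambda_m\xi_{m-1}-g_m\rangle\ge0$. Consequently,

$$\|g_m\|^2-\|g_{m-1}\|^2\le2\langle g_m-g_{m-1},\lambda_m\xi_{m-1}\rangle-\|g_m-g_{m-1}\|^2\le\lambda_m^2\|\xi_{m-1}\|^2 .$$

Thus $\mathbb E\|g_M\|^2\le(M-1)\kappa^{2/M}b^2$. Since $L/\mu_M=\kappa^{1/M}$,

$$\mathbb E\|\nabla F(\omega(M))\|\le\mathbb E\|g_M\|+L\,\mathbb E\|\xi_M\|\le\sqrt{2M}\,\kappa^{1/M}b .$$

Finally, $n\ge\alpha^{-2}$ gives $b^2\le34M^2\alpha^2\ln(1.25/\delta)$. ∎

## Appendix B: The Hard Distributions

From now on, the assumptions of Theorem 2 hold and $\kappa_0$ is sufficiently large. Put $\Lambda=\ln\kappa$ and

$$p=\Big\lfloor\frac d{M+1}\Big\rfloor,\quad \varsigma=\frac1{\Lambda^2\sqrt d},\quad r=\Lambda^{-4},\quad \varrho=\sqrt{2\Lambda},\quad w=4K\alpha\Lambda^5 .$$

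The assumptions imply $M+1\le\Lambda$, $\epsilon^4d\ge\beta^{24}$, $p\ge d/(2\Lambda)$ and $1/n\le w\le1$. By rescaling, we may take $\mu=w/\Lambda$.

### A. A Feature Map

**Lemma 1.** Let $D=d^7$. There is a map $\Phi:\mathbb R^d\to\mathbb R^{2D}$ with $\|\Phi\|=1$ and $\|\nabla^j\Phi\|_{\rm op}\le4$ for $j=1,2,3$, such that

$$|\langle\Phi(v),\Phi(v')\rangle|\le\beta^{-2}\quad\text{whenever }\varrho\le\|v-v'\|\le\kappa . \tag{2}$$

For $B\in\mathbb R^{p\times2D}$, define $|B|_*=\max_{0\le j\le2}\sup_{\|v\|\le\kappa}\|B\nabla^j\Phi(v)\|_{\rm op}$. A standard Gaussian matrix $\Xi$ satisfies

$$\mathbb E|\Xi|_*^2\le Cd\Lambda,\qquad \Pr\big[|\Xi|_*>C\sqrt{d\Lambda}\big]\le e^{-d}. \tag{3}$$

*Proof.* Draw $\nu_1,\dots,\nu_D$ independently from $\mathcal N(0,I_d)$, and set

$$\Phi(v)=D^{-1/2}\big(\cos\langle\nu_a,v\rangle,\ \sin\langle\nu_a,v\rangle\big)_{a\le D}.$$

The tensor $D^{-1}\sum_a\nu_a^{\otimes6}$ has mean squared Frobenius distance at most $Cd^6/D$ from its expectation. With probability at least $3/4$, therefore, $D^{-1}\sum_a\langle\nu_a,h\rangle^6\le16$ for every unit vector $h$. Hölder's inequality gives the derivative bounds.

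The inner product in (2) equals $D^{-1}\sum_a\cos\langle\nu_a,v-v'\rangle$. Its mean is $e^{-\|v-v'\|^2/2}\le1/\kappa\le\beta^{-2}/2$. By Hoeffding's inequality, a deviation of $\beta^{-2}/4$ at a given point has probability at most $2e^{-D/(32\beta^4)}$. The admissible differences $v-v'$ have a net of mesh $\beta^{-2}/16$ and size $e^{Cd\Lambda}$. A union bound and the bound on $\nabla\Phi$ show that some draw also satisfies (2). Fix such a draw.

The quantity $|\Xi|_*$ is the supremum of the Gaussian variables $\langle y,\Xi\nabla^j\Phi(v)[h_1,\dots,h_j]\rangle$, over $j\le2$, $\|v\|\le\kappa$ and unit vectors $y,h_1,\dots,h_j$. In their $L^2$ metric, the index set has diameter at most $C$ and covering numbers $N(t)\le(C\kappa/t)^{4d}$. Dudley's inequality, $\mathbb E\sup\le C\int\sqrt{\ln N(t)}\,dt$, gives $\mathbb E|\Xi|_*\le C\sqrt{d\Lambda}$. Since $|\cdot|_*$ is 4-Lipschitz, Gaussian concentration bounds the probability of exceeding the mean by $t$ by $e^{-t^2/32}$. This proves (3). See [20] for these two standard tools. ∎

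### B. The Losses

Write $\omega=(x_0,\dots,x_M)$ with $x_i\in\mathbb R^p$. The records ignore any remaining coordinates. Define

$$z_i=\beta^{2i}x_i,\qquad v_i=(\beta^iz_0,\ \beta^{i-1}z_1,\ \dots,\ \beta z_{i-1}),\qquad u_i=(v_i,z_i),$$

so that $v_{i+1}=\beta u_i$. Inside $\Phi$, the vector $v_i$ is padded with zeros, and $v_0=0$. Write $z=(z_0,\dots,z_M)$.

Let $H$ be the convex function on $\mathbb R^p$ with $H(0)=0$ and $\nabla H(y)=y\min\{1,3/\|y\|\}$. Fix a smooth function $\zeta$ that equals one on $[0,1]$ and zero on $[4,\infty)$. For a tuple $B=(B_0,\dots,B_M)$ of $p\times2D$ matrices, put

$$g_i(u_i)=\zeta\Big(\sum_{l\le i}\|z_l\|^2\Big)\,\langle z_i,B_i\Phi(v_i)\rangle,\qquad f_B(\omega)=\sum_{i=0}^M\beta^{-2i}\big[H(z_i)-g_i(u_i)\big].$$

Call $B$ *regular* if $|B_i|_*\le\Lambda^{-5/4}$ for all $i$.

Draw $\theta=(G_0,\dots,G_M)$ with independent $\mathcal N(0,\varsigma^2)$ entries. A record from $P_\theta$ is the zero function with probability $1-w$. Otherwise it is *informative*: we draw $B_i=G_i+\varsigma\Xi_i$ with independent standard Gaussian matrices $\Xi_i$. The record is then $f_B/\Lambda$ if $B$ is regular, and $f_0/\Lambda$ if it is not.

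Define the residuals

$$e_i=(1+\beta^{-2i})z_i-G_i\Phi(v_i).$$

**Lemma 2.** Every $P_\theta$ belongs to $\mathcal P_\kappa$. With probability at least $0.9$ over $\theta$, every $\omega$ with $\|\nabla F(\omega)\|\le2K\alpha$ satisfies $\|z\|\le1$ and $\max_i\|e_i\|\le r$.

*Proof.* Let $B$ be regular. The map $u_i\mapsto(z_0,\dots,z_i)$ is a linear contraction. On the support of $g_i$ we have $\|z_i\|\le2$ and $\|v_i\|\le2\beta^M\le\kappa$. The gradient and Hessian of $g_i$ with respect to $u_i$ are therefore bounded by $C|B_i|_*$. These bounds sum over $i$ to at most $C\Lambda^{-1/4}\le1/4$.

Use the coordinates $\tilde x_l=\beta^lx_l$, in which $z_i=\beta^i\tilde x_i$ and $u_i=\beta^i(\tilde x_0,\dots,\tilde x_i)$. The factors $\beta^{-2i}$ then cancel in the Hessian of $f_B$, which exists almost everywhere. The $H$ terms contribute a block-diagonal matrix between $0$ and $I$, and the $g_i$ terms contribute a matrix of norm at most $1/4$. The latter is supported on blocks with $\|z_l\|\le2$, where the former is the identity. Hence $f_B$ is convex, and it is $\frac54\beta^{2M}$-smooth in $\omega$.

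Writing $\nabla_l$ for the gradient in block $l$ of $u_i$, we have

$$\nabla_{x_l}f_B=\nabla H(z_l)-\sum_{i\ge l}\beta^{l-i}\nabla_lg_i . \tag{4}$$

Thus $\|\nabla f_B\|\le3\sqrt{M+1}+1/4\le\Lambda$, and all records are 1-Lipschitz.

Since $f_B$ is affine in $B$,

$$F=\mu\big(f_{\bar G}+\tfrac12\|\omega\|^2\big),\qquad \bar G=\mathbb E\big[B\,\mathbf 1\{B\text{ regular}\}\mid\theta\big].$$

The tuple $\bar G$ is regular by convexity, so the condition number is at most $2\beta^{2M}\le\kappa$. By (3), each of $\theta$ and $B$ is irregular with probability at most $\Lambda e^{-d}$. Cauchy–Schwarz gives $\mathbb E|\bar G_i-G_i|_*\le e^{-d/4}$. With probability at least $0.9$, therefore, $|\bar G_i-G_i|_*\le r/4$ for all $i$.

On this event, suppose that $\|\nabla F(\omega)\|\le2K\alpha=\mu r/2$. By (4), the vector with blocks $\nabla H(z_l)+\beta^{-2l}z_l$ has norm at most $1/4+r/2<1$. Hence $\|z\|<1$, and every cutoff $\zeta$ equals one near $\omega$. The term $i=l$ in the sum in (4) is then $\bar G_l\Phi(v_l)$, while the terms $i>l$ have total norm at most $1/(4\beta)$. It follows that $\|e_l\|\le r/2+1/(4\beta)+r/4\le r$. ∎

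## Appendix C: Information Carried by the Uploads

Append the positions $\mathcal T$ of the informative records to $Y_0$; the protocol ignores them. Let $n_k\sim\mathrm{Bin}(n,w)$ be their number at user $k$.

The likelihood of a transcript is a product of one factor per user. Consequently, the users' data remain independent given $\theta$ and $Y_{\le m}$. Likewise, the uploads of round $m$ are independent given $\theta$ and $Y_{<m}$. Denote their conditional densities by $\rho_{m,k}(y\mid\theta,Y_{<m})$.

Fix a block $i$. Let $\Xi_{k,j}$ be the block-$i$ noise of informative record $j$ at user $k$, viewed as a vector. Put

$$T_k=\varsigma^{-1}\sum_{j\le n_k}\Xi_{k,j},\qquad R_{m,k}=\mathbb E[T_k\mid\theta,Y_{\le m}].$$

After averaging over the data, each user's likelihood factor is a Gaussian convolution in $\theta$. For almost every transcript that can occur, it is positive and smooth, and its logarithmic gradient in $G_i$ is $R_{m,k}$. The *score* of an upload is therefore

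$$s_{m,k}:=\nabla_{G_i}\ln\rho_{m,k}(y_{m,k}\mid\theta,Y_{<m})=R_{m,k}-R_{m-1,k}.$$

It has mean zero given $\theta$ and $Y_{<m}$. The next lemma bounds the total information and shows that little of it lies in any one direction.

**Lemma 3.** With $\mathcal I=Cd^2K^2\Lambda^{14}$,

$$\sum_{m,k}\mathbb E\|s_{m,k}\|^2\le\mathcal I,\qquad \mathbb E\Big\|\sum_ks_{m,k}s_{m,k}^{\top}\Big\|_{\rm op}\le\beta^{-6}\mathcal I\quad\text{for every }m . \tag{5}$$

*Proof.* Condition on $\theta$ and $\mathcal T$. Let $\psi$ be either $\Xi_{k,j}$ or $\Xi_{k,j}\Xi_{k,j'}^\top-\mathbf 1\{j=j'\}I$. It has mean zero and covariance at most $2I$. Since $\Xi_{k,j}$ has at most $2d^8$ entries, $\mathbb E\|\psi\|^4\le Cd^{32}$. We claim that $\hat\psi=\mathbb E[\psi\mid Y_{\le m}]$ satisfies

$$\mathbb E\|\hat\psi\|^2\le C\epsilon^2 . \tag{6}$$

Let $Q$ be the joint law of $(\psi,Y_{\le m})$, and let $Q'$ be the product of its marginals. Resampling the noise that defines $\psi$ changes at most two records. Applying DP twice gives $Q(\mathcal S)\le e^{2\epsilon}Q'(\mathcal S)+4\delta$, and the same with $Q$ and $Q'$ exchanged. Clipping the density ratio to $[e^{-2\epsilon},e^{2\epsilon}]$ gives

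$$Q-Q'=\gamma\,Q'+Q'',$$

where the function $\gamma$ satisfies $|\gamma|\le C\epsilon$, and the measure $|Q''|\le Q+Q'$ has mass at most $8\delta$. By Cauchy–Schwarz,

$$\mathbb E\|\hat\psi\|^2=\int\langle\hat\psi,\psi\rangle\,d(Q-Q')\le C\epsilon\big(\mathbb E\|\hat\psi\|^2\big)^{1/2}+C\big(\delta\,\mathbb E\|\psi\|^4\big)^{1/2}.$$

Since $\delta d^{32}\le1/d\le\epsilon^4$, this proves (6).

By (6) and the triangle inequality, $\mathbb E\|R_{M,k}\|^2\le C\epsilon^2n_k^2/\varsigma^2$. The scores are the increments of the martingale $R_{m,k}$, and $R_{0,k}=0$. Averaging over $\mathcal T$ and using $nw\ge1$, we get

$$\sum_{m,k}\mathbb E\|s_{m,k}\|^2\le CU\epsilon^2(nw)^2/\varsigma^2\le Cd^2K^2\Lambda^{14}.$$

For the second bound, again condition on $\theta$ and $\mathcal T$. Put $W_k=\varsigma^2T_kT_k^\top-n_kI$ and $\hat W_k=\mathbb E[W_k\mid Y_{\le m}]$. Jensen's inequality gives

$$R_{m,k}R_{m,k}^\top\preceq\varsigma^{-2}(n_kI+\hat W_k).$$

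By (6), $\mathbb E\|\hat W_k\|^2\le C\epsilon^2n_k^4$. For $k\ne k'$, conditional independence gives $\mathbb E\langle\hat W_k,\hat W_{k'}\rangle=\mathbb E\langle W_k,W_{k'}\rangle=0$. We bound the operator norm of $\sum_k\hat W_k$ by its Frobenius norm and average over $\mathcal T$:

$$\mathbb E\Big\|\sum_kR_{m,k}R_{m,k}^\top\Big\|_{\rm op}\le\frac{Unw+C\epsilon\sqrt U(nw)^2}{\varsigma^2}\le Cd^2K^2\Lambda^{14}\Big(\frac{\sqrt{U/d}}\epsilon+\frac1{\epsilon\sqrt U}\Big).$$

By (1), the last bracket is at most $2\beta^{-6}$. The inequality $(a-b)(a-b)^\top\preceq2aa^\top+2bb^\top$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

Replace any output with $\|z\|>1$ by zero. By Lemma 2, it suffices to show that, with $\theta$ random, the resulting output satisfies

$$\Pr\Big[\max_i\|e_i\|\le r\Big]<0.4 . \tag{7}$$

Indeed, the original protocol then has gradient norm at most $2K\alpha$ with probability less than $1/2$ on average over $\theta$, and hence for some $\theta$.

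### A. Forking the Protocol

We generate a run directly from the densities $\rho_{m,k}$. In round $m$, draw two independent candidates for each user from $\rho_{m,k}(\cdot\mid\theta,Y_{<m})$. A fair sign selects one as the upload $y_{m,k}$. The joint law of $\theta$ and this *main run* is that of the real protocol.

Let $\mathcal H_m$ contain $\theta$, $Y_0$, the candidates of rounds up to $m$, and the signs of rounds before $m$.

For every $m$, also generate $J=\lceil\beta^4\rceil$ *copies forked at round $m$*. Each copy shares $Y_{<m}$ and the round-$m$ candidates. It selects among those candidates with fresh signs, and draws its later uploads from the densities $\rho$ given its own history. Given $\mathcal H_m$, the transcripts of the main run and these $J$ copies are independent and identically distributed.

For $1\le m\le M$, let $N_m$ be the event that the vector $v_m$ of the main output is within distance $\varrho$ of the vector $v_m$ of some copy forked at round $m$. Let $N_0$ be empty and $N_{M+1}$ be the whole space. The events $N_{i+1}\setminus N_i$, for $0\le i\le M$, cover the whole space. Since $M+1\le\Lambda$, the next lemma implies (7).

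**Lemma 4.** For every $0\le i\le M$,

$$\Pr\big[(N_{i+1}\setminus N_i)\cap\{\|e_i\|\le r\}\big]\le C\Lambda^{-3/2}.$$

### B. Proof of Lemma 4

Let $\chi$ be the indicator of $N_{i+1}\setminus N_i$. Define

$$\varphi(e)=\min\{1,(2-\|e\|/r)_+\},\qquad h(e)=\varphi(e)\,e,\qquad A=h(e_i)\,\Phi(v_i)^\top .$$

The map $h$ is 2-Lipschitz, $\|h\|\le2r\varphi$, and $\operatorname{div}h\ge p\varphi-2$ almost everywhere. It suffices to bound $a=\mathbb E[\chi\varphi(e_i)]$.

Let $S$ be the gradient in $G_i$ of the logarithm of the joint density of all the variables generated above. It equals $-G_i/\varsigma^2$ plus the scores of all candidates and all later uploads of the copies.

When the transcripts are held fixed, $\chi$, $z_i$ and $v_i$ do not depend on $G_i$. Since $\|\Phi\|=1$, the divergence of $A$ in $G_i$ is $-\operatorname{div}h(e_i)$. The field $A$ is bounded and Lipschitz in $G_i$, and $S$ is integrable by (5). Integration by parts therefore gives

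$$pa-2\le\mathbb E\big[\chi\langle A,S\rangle\big]. \tag{8}$$

Write $s_{m,k}$ and $s'_{m,k}$ for the scores of the selected and unselected candidates of the main run. We split $S$ as

$$S=-G_i/\varsigma^2+S_{\rm early}+S_{\rm late}+S_{\rm side},$$

$$S_{\rm early}=\sum_{m\le i}\sum_k(s_{m,k}+s'_{m,k}),\qquad S_{\rm late}=\sum_{m>i}\sum_k(s_{m,k}-s'_{m,k}).$$

The remainder $S_{\rm side}$ consists of $2\sum_{m>i}\sum_ks'_{m,k}$ and the scores of the copies' later uploads. We bound the four contributions to (8) in turn.

*1) The prior.* If $\theta$ is regular, then

$$|\langle A,G_i\rangle|/\varsigma^2\le2r\varphi(e_i)\,\Lambda^{-5/4}\,d\Lambda^4\le p\,\varphi(e_i)/2 .$$

By (3) and Cauchy–Schwarz, irregular $\theta$ contribute at most one to the expectation. The prior thus contributes at most $pa/2+1$.

*2) The early rounds.* This term vanishes for $i=0$, so let $i\ge1$. The matrix $S_{\rm early}$ is $\mathcal H_i$-measurable. Orthogonality of the scores gives $\mathbb E\|S_{\rm early}\|^2\le2\mathcal I$.

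Condition on $\mathcal H_i$. Let $v,v'$ be independent draws from the law of $v_i$, and put $\pi(v)=\Pr[\|v-v'\|\le\varrho\mid v]$. Then

$$\Sigma:=\mathbb E\big[\mathbf 1_{N_i^c}\,\Phi(v_i)\Phi(v_i)^\top\big]=\mathbb E\big[(1-\pi(v))^J\,\Phi(v)\Phi(v)^\top\big].$$

Since $\|v-v'\|\le2\beta^M\le\kappa$, property (2) gives

$$\|\Sigma\|^2\le\mathbb E\big[(1-\pi(v))^J\langle\Phi(v),\Phi(v')\rangle^2\big]\le\mathbb E\big[(1-\pi(v))^J\pi(v)\big]+\beta^{-4}\le2\beta^{-4}.$$

The conditional mean of $\mathbf 1_{N_i^c}\|S_{\rm early}\Phi(v_i)\|^2$ is at most $\|S_{\rm early}\|^2\|\Sigma\|$. As $\chi\le\mathbf 1_{N_i^c}$, the early rounds contribute at most $C\sqrt{\mathcal I}/\beta$.

*3) The late rounds.* This term vanishes for $i=M$, so let $i<M$. Evaluate $A$ at the outputs of the $J$ copies forked at round $i+1$. Let $\Pi$ be the orthogonal projection onto the span of these $J$ matrices.

On $N_{i+1}$, the identity $v_{i+1}=\beta u_i$ shows that one of these copies has its $u_i$ within $\varrho/\beta$ of that of the main run. If $\theta$ is regular, the two values of $e_i$ then differ by at most $3\varrho/\beta$, and those of $\Phi(v_i)$ by at most $4\varrho/\beta$. Irregular $\theta$ have probability at most $\Lambda e^{-d}$, and $\|A\|\le2r$. Hence

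$$\mathbb E\big[\chi\|A-\Pi A\|^2\big]\le C\Lambda/\beta^2 .$$

These copies can be generated immediately after $\mathcal H_{i+1}$, before the main run draws its signs in rounds $m>i$. Each summand of $S_{\rm late}$ is a fresh fair sign times a matrix determined before that sign. The summands are therefore orthogonal in $L^2$, and remain so after $\Pi$ is applied. Since $\Pi$ has rank at most $J$, (5) gives

$$\mathbb E\|S_{\rm late}\|^2\le2\mathcal I,\qquad \mathbb E\|\Pi S_{\rm late}\|^2\le4JM\beta^{-6}\mathcal I .$$

Write $\langle A,S_{\rm late}\rangle=\langle A-\Pi A,S_{\rm late}\rangle+\langle A,\Pi S_{\rm late}\rangle$. By Cauchy–Schwarz, the late rounds contribute at most $C\sqrt{\Lambda\mathcal I}/\beta$.

*4) The remaining uploads.* Condition on $\theta$, the main transcript, and all signs. This fixes $A$. The unselected candidates and the copies' later uploads can still be generated in order of rounds from their densities $\rho$. Their scores are therefore martingale differences.

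The scores in $S_{\rm side}$ form at most $M+JM^2$ groups of $U$. Each group has the unconditional law of one round of an ordinary run. By (5),

$$\mathbb E\langle A,S_{\rm side}\rangle^2\le Cr^2JM^2\beta^{-6}\mathcal I .$$

Since $rM\le1$ and $0\le\chi\le1$, this term contributes at most $C\sqrt{\mathcal I}/\beta$.

Substituting the four bounds into (8) gives $pa/2\le3+C\sqrt{\Lambda\mathcal I}/\beta$. Finally, $p\ge d/(2\Lambda)$, $\sqrt{\mathcal I}\le CdK\Lambda^7$ and $\beta=K\Lambda^{10}$, so $a\le C\Lambda^{-3/2}$. This proves Lemma 4 and Theorem 2. ∎
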